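\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\N}{\mathbb{N}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}

\begin{document}

\title{On Definability by Timed Regular Expressions: Undecidability for Deterministic\\ Two-Clock Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timed regular expressions (TRE) without intersection and renaming are a target language for specification synthesis, but they are weaker than timed automata. We study which timed automata over finite words are equivalent to such an expression. We first give a semantic criterion for every language whose complement is accepted by a timed automaton. We then prove that no effective criterion exists. Definability is $\Sigma^0_2$-complete already for \emph{deterministic} automata with two clocks, whereas one-clock automata are always definable. It remains undecidable when the number of events per time unit is bounded, even if every finite sample of the automaton is known to have a consistent TRE. Moreover, the length of a shortest equivalent TRE has no computable bound, and no recursively enumerable class of deterministic automata captures the definable deterministic languages. The proofs store a secret-shared bit in overlapping timing constraints, which an automaton can read together and an expression cannot.
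\end{abstract}

\begin{IEEEkeywords}
Timed regular expressions, Deterministic timed automata, Definability, Undecidability, Synthesis
\end{IEEEkeywords}

\section{Introduction}\label{sc:intro}

Asarin, Caspi and Maler~\cite{ACM02} proved a Kleene theorem for the timed automata (TA) of Alur and Dill~\cite{AD94}. Besides the classical operations and a restriction on durations, it uses intersection and renaming, and neither of these can be dropped~\cite{ACM02,Her99}. In this paper, a \emph{timed regular expression} (TRE) is an expression without these two operations.

Wang, An, Zhan, Zhang and Zhang~\cite{WAZZZ25} recently showed how to synthesize a shortest TRE from positive and negative behaviors of a real-time system. They found that some samples have no consistent TRE, because a positive example can be \emph{obscured} by several negative ones together. It therefore matters which systems lie within reach of the formalism. They left open which timed automata have the expressive power of TRE, and asked the same about scheduling models. Ho, Krishna and Madnani~\cite{HKM26} later dealt with obscured samples by changing the target language to a temporal logic.

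Earlier work gives sufficient conditions and counterexamples. One-clock automata can be translated into TRE, while two overlapping constraints may require intersection~\cite{ACM02}. Ferr\`ere~\cite{Fer18} relates a non-punctual variant of the expressions to a class of one-clock automata. Other Kleene theorems cover all TA by enriching the expressions with clocks~\cite{BP02} or with brackets that may overlap~\cite{AD02}.

On the negative side, Tripakis~\cite{Tri06} and Finkel~\cite{Fin06} proved that determinizability and clock minimization are unsolvable, and Clemente, Lasota and Pi\'orkowski~\cite{CLP20} sharpened the former result to one-clock inputs. These results concern \emph{nondeterministic} automata, and the reductions rely on an automaton that guesses an error in an encoded computation. For deterministic timed automata (DTA), universality, inclusion and equivalence are decidable~\cite{AD94}. One might thus expect to be able to test whether a DTA has an equivalent TRE. We show that this is impossible.

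\myparagraph{Contributions} All results concern finite timed words and integer time bounds.
\begin{itemize}
\item We extend the obscuration criterion of~\cite{WAZZZ25} from finite samples to languages. A language whose complement is accepted by a TA is definable with constants at most $M$ iff none of its words is obscured with respect to those constants (Theorem~\ref{thm:char}).
\item Our main result is that TRE-definability is $\Sigma^0_2$-complete for DTA, already with two clocks. It stays undecidable when the largest constant of the expression is prescribed (Theorem~\ref{thm:main}). Consequently, the definable deterministic languages are not captured by any recursively enumerable class of DTA (Corollary~\ref{cor:syntax}).
\item For DTA with a bounded number of events per time unit, definability is $\Sigma^0_1$-complete, and it becomes decidable once the largest constant is prescribed. For the same automata, it is undecidable whether all finite samples have a consistent TRE (Theorem~\ref{thm:sparse}).
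\item No computable function bounds the length of a shortest TRE for a definable two-clock DTA (Theorem~\ref{thm:size}).
\end{itemize}

\myparagraph{Outline} Section~\ref{sc:example} gives an example and Section~\ref{sc:prelim} fixes notation. Section~\ref{sc:problems} states the decision problems. Section~\ref{sc:char} presents the semantic criterion, Section~\ref{sc:constr} the main construction, and Section~\ref{sc:undec} its consequences. Section~\ref{sc:concl} concludes. All proofs are in the appendix.

\section{Illustrative Example}\label{sc:example}

Two sporadic tasks release jobs, observed as events $a$ and $b$. Each task has minimum interarrival time $1$. A DTA with one clock per task accepts the set $L$ of legal release sequences. Consider the following words, in which each number is the delay before the event:
\begin{align*}
\omega&=(a,0.2)(b,0.4)(a,0.6)(b,0.4)\in L,\\
\omega_1&=(a,0.2)(b,0.4)(a,0.5)(b,0.5)\notin L,\\
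\omega_2&=(a,0.2)(b,0.4)(a,0.6)(b,0.3)\notin L.
\end{align*}
With integer bounds, $\omega$ can be told from $\omega_1$ only by measuring the time between the two $a$'s. It can be told from $\omega_2$ only by measuring the time between the two $b$'s. These stretches overlap and are not nested, so a single match of a TRE cannot measure both. Hence no TRE defines $L$.

The complement of $L$ is accepted by the same automaton, once it is completed and its accepting locations are exchanged. Yet the complement is definable. With $U=(\underline a\vee\underline b)^*$, it is given by
\[
U\cdot\bigl(\underline a\cdot\tr{\underline b^*\cdot\underline a}_{[0,1)}\;\vee\;\underline b\cdot\tr{\underline a^*\cdot\underline b}_{[0,1)}\bigr)\cdot U .
\]
Thus definability cannot be read off from the way the clocks are used. An expression has less information than the automaton, but it may choose what to measure separately for each word.

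\section{Preliminaries}\label{sc:prelim}

We write $[M]=\{0,\dots,M\}$. A \emph{timed word} over a finite alphabet $\Sigma$ is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ of letters with delays $t_i\in\mathbb R_{\ge0}$. Its untimed word is $\mu(\omega)=\sigma_1\cdots\sigma_n$. Its \emph{positions} are $0,\dots,n$, and those other than $0$ are \emph{events}. Position $i$ has time $T_i=t_1+\dots+t_i$, and $T_n$ is the \emph{duration}. We write $\overline L$ for the complement of a timed language $L$. A language has \emph{variability at most $k$} if each of its words has at most $k$ events in every interval $[T,T+1)$.

\begin{definition}[Timed regular expressions~\cite{ACM02,WAZZZ25}]
TRE are generated by
\[
\varphi:=\varepsilon\mid\underline\sigma\mid\tr{\varphi}_I\mid\varphi\cdot\varphi\mid\varphi\vee\varphi\mid\varphi^*,
\]
where $\sigma\in\Sigma$ and $I$ is an interval with endpoints in $\N\cup\{\infty\}$. Here $\sem{\underline\sigma}=\{(\sigma,t):t\ge0\}$, and $\sem{\tr\varphi_I}$ consists of the words of $\sem\varphi$ with duration in $I$. The other operations have their usual meaning.
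\end{definition}

The \emph{constants} of a TRE are the finite endpoints of its intervals. As in~\cite{WAZZZ25}, its \emph{length} is the number of nodes of its syntax tree, where each node may carry one interval at no cost. A TRE of length $\ell$ thus has at most $2\ell$ constants. The empty language is $\sem{\tr{\underline\sigma}_{(0,0)}}$.

Our TA have no silent transitions, and their guards compare single clocks with natural numbers. We use three facts from~\cite{AD94}: the untimed language of a TA is effectively regular, DTA are effectively closed under complement, and equivalence of DTA is decidable.

\section{Problem Formulation}\label{sc:problems}

\subsection{Problem Statements}

In each problem the input is a DTA with language $L$.

\begin{problem}[Definability]\label{pr:def}
Is there a TRE $\varphi$ with $\sem\varphi=L$?
\end{problem}

\begin{problem}[Definability with bounded constants]\label{pr:bounded}
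Given also $M\in\N$, is there such a TRE with constants at most $M$?
\end{problem}

\begin{problem}[Solvability of all samples]\label{pr:samples}
Is there, for all finite $\Omega_+\subseteq L$ and $\Omega_-\subseteq\overline L$, a TRE that accepts every word of $\Omega_+$ and no word of $\Omega_-$?
\end{problem}

Problem~\ref{pr:samples} asks whether the synthesis problem of~\cite{WAZZZ25} has a solution whatever data the automaton supplies.

\subsection{Differences from synthesis on a finite sample}

\myparagraph{Constants} For a finite sample, constants beyond the durations of the examples are not needed. For a language, an expression may need constants far larger than those of the automaton.

\myparagraph{Quantification} Obscuration of a single word can be tested. For a language, the test must come out negative on every accepted word, including words that do not follow any intended encoding. This is the main obstacle to a reduction.

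\section{Characterization of Definability}\label{sc:char}

We view timing constraints as edges between positions, as in~\cite{AGK16}. A \emph{chord} is a pair $(i,j)$ of positions with $i<j$, and its \emph{length} is $T_j-T_i$. Chords $(i,j)$ and $(i',j')$ \emph{cross} if $i<i'<j<j'$. A set of chords is \emph{laminar} if no two of them cross.

Let $C\subseteq\N$. Two reals are \emph{$C$-equivalent} if they compare in the same way ($<$, $=$ or $>$) with each $c\in C$. For a set $E$ of chords, we write $\omega\equiv_{E,C}\omega'$ if $\mu(\omega)=\mu(\omega')$ and each chord of $E$ has $C$-equivalent lengths in the two words.

\begin{definition}[Certificates and obscuration]
A \emph{$C$-certificate} for $\omega$ against a language $B$ is a laminar set $E$ such that no $\omega'\in B$ satisfies $\omega\equiv_{E,C}\omega'$. If there is none, $\omega$ is \emph{$C$-obscured} by $B$.
\end{definition}

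For $C=\N$ this is the obscuration of~\cite{WAZZZ25}. The next lemma is their basic observation, with the constants made explicit.

\begin{lemma}\label{lem:sound}
If $\varphi$ has its constants in $C$ and $\sem\varphi\cap B=\emptyset$, then every word of $\sem\varphi$ has a $C$-certificate against $B$.
\end{lemma}

Conversely, when the constants are bounded, a single expression can collect all certificates.

\begin{theorem}\label{thm:char}
Given a TA with language $B$ and $M\in\N$, one can compute a TRE $\varphi_{B,M}$ with constants at most $M$ that defines the set of words not $[M]$-obscured by $B$.

Hence, if $\overline L$ is accepted by a TA, then $L$ is definable with constants at most $M$ iff no word of $L$ is $[M]$-obscured by $\overline L$.
\end{theorem}

For instance, in the run of a one-clock DTA, the chords that join each event to the latest earlier reset (or to position $0$) are laminar and determine the run. This recovers the definability of such automata~\cite{ACM02}.

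\begin{lemma}\label{lem:samples}
Problem~\ref{pr:samples} has a positive answer iff no word of $L$ is $\N$-obscured by $\overline L$.
\end{lemma}

\begin{lemma}\label{lem:upper}
Problem~\ref{pr:def} is in $\Sigma^0_2$, and Problems~\ref{pr:bounded} and~\ref{pr:samples} are in $\Pi^0_1$. If a bound on the variability of $L$ is given, Problem~\ref{pr:bounded} is decidable and Problem~\ref{pr:def} is in $\Sigma^0_1$.
\end{lemma}

\section{The Two-Clock Construction}\label{sc:constr}

\subsection{Overview}

A word will contain a \emph{table}, which is a claimed computation of a counter machine. The automaton cannot search the table for an error, but it can check one marked row. We arrange that the expression chooses the mark.

The word also contains a secret bit $s$, split into shares that are stored in crossing chords. The automaton accepts every word of the right format with $s=0$. A certificate for such a word can never establish that $s=0$, so it must deal with equivalent words that have $s=1$. By choosing which shares to read, it dictates where the mark lies in those words. It then succeeds if it can also show that the marked row is faulty. The sharing must be chosen with care, since words with inconsistent shares need certificates too.

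Sharing a secret so that consistency can be checked locally while the secret stays hidden is an idea from cryptography~\cite{ISW03,IKOS07}. Pairing increments with decrements by equal values is familiar from data words~\cite{DL09}, and copying values at exact time distances goes back to~\cite{AD94}.

\subsection{Sharing a bit}

Bits are added modulo $2$ and indices are taken modulo $3$. A \emph{layer} consists of three \emph{boxes} $(\alpha_j,\beta_j)$, $j=0,1,2$, of two bits each, and one more bit $\gamma$. Put
\begin{align*}
\mathit{in}_j&=\alpha_{j-1}+\beta_{j+1}+\gamma,&
z&=\alpha_0+\alpha_1+\alpha_2,\\
\mathit{out}_j&=\alpha_{j+1}+\beta_{j-1}+\gamma,&
\bar z&=\beta_0+\beta_1+\beta_2+\gamma .
\end{align*}
We call $z$ the \emph{signal} of the layer. A nonempty sequence of layers is a \emph{codeword} if, for all $j$, the value $\mathit{out}_j$ of each layer equals the value $\mathit{in}_j$ of the next. Since $\sum_j\mathit{in}_j=\sum_j\mathit{out}_j=z+\bar z$, the bit
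\begin{equation}\label{eq:secret}
s=z+\bar z
\end{equation}
is the same in all layers of a codeword. It is the \emph{secret}. Each defining equation involves at most one bit of any box, and so do $z$ and $\bar z$. Nevertheless, one bit from each box does not determine the secret.

\begin{lemma}\label{lem:code}
In a nonempty sequence of layers, declare one bit of each box to be \emph{blocked}, as well as any set of the bits $\gamma$. There is a codeword with secret $1$ in which all blocked bits are $0$, and in which $z=0$ in every layer whose $\gamma$ is not blocked.
\end{lemma}

\subsection{Encoding computations}

Fix counters $0,\dots,d$ with operations $\inc_k,\dec_k,\zero_k$. Start with all counters at zero. An operation in a sequence is \emph{illegal} if it decrements a zero counter or applies $\zero_k$ to a nonzero one. A sequence without illegal operations is \emph{feasible}.

Fix also a set $X$ of \emph{relayed} counters. A \emph{row} is a sequence of labelled \emph{entries} with nondecreasing real \emph{values}. Exactly one entry, the \emph{main} one, is labelled by an operation. The others are labelled $\bullet$, and are allowed only if $X\ne\emptyset$. A \emph{table} is a nonempty finite sequence of rows.

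\begin{definition}[Faulty rows]
Let row $i$ have operation $\inc_k$ or $\dec_k$ and main value $v$. Its \emph{scan} visits rows $i+1,i+2,\dots$ in the first case, and rows $i-1,i-2,\dots$ in the second. It stops at the first row in which
\begin{itemize}
\item the main value is $v$, or
\item the operation is $\zero_k$, or
\item no entry has value $v$, provided that $k\in X$.
\end{itemize}
Row $i$ is \emph{justified} if its scan stops at a row with main value $v$ and the opposite operation on counter $k$, or if its operation is $\inc_k$ and its scan never stops. Otherwise it is \emph{faulty}. Rows with a zero test are justified. The \emph{reach} of a faulty row is $1$ if $k\in X$, and otherwise is one more than the number of rows visited.
\end{definition}

These notions depend only on the labels and on which values are equal.

\begin{lemma}\label{lem:tables}
(i) Suppose the first illegal operation of a table is in row $n$ and concerns counter $k$. Then some row $i\le n$ with an operation on counter $k$ is faulty, and its scan stays within rows $1,\dots,n$.

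(ii) In a nonempty feasible sequence, pair each $\dec_k$ in turn with an earlier unpaired $\inc_k$. Choose any main values that are equal within pairs and otherwise distinct. Adding $\bullet$-entries that repeat the values of increments of relayed counters yields a table without faulty rows.
\end{lemma}

\subsection{The automaton}

Let $K=41$. A \emph{capsule} consists of three consecutive events, its \emph{opener}, \emph{core} and \emph{closer}, labelled by three fixed new letters. Its \emph{seal} is the chord from the opener to the closer. Its \emph{seal bit} is $0$ if the seal has length $2$, and $1$ otherwise. If a laminar set contains a seal, then its chords can join that core only to the opener and closer next to it.

A \emph{frame} has the form
\[
\text{capsule }0,\quad\text{row},\quad\text{capsule }1,\ \dots,\ \text{capsule }12,
\]
with one event for each entry of the row. The core of capsule $0$ is the \emph{tick}. The value of an entry is the time since the tick, minus $2$. For $r\ge1$, the core of capsule $r$ is \emph{late} if it occurs more than $3r+1$ time units after the tick.

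The pairs of capsules $(1,2),\dots,(11,12)$ represent six boxes. In each box, $\alpha$ is the sum of the two seal bits, and $\beta=1$ iff the second core is late. The first three boxes, with the seal bit of capsule $0$ as $\gamma$, form the \emph{enable layer} of the frame. The last three, with $\gamma=0$, form its \emph{mark layer}. A word made of $N$ frames thus carries a table with $N$ rows and a sequence of $2N$ layers.

\begin{definition}[The language $L(R,X)$]
Let $R$ be a regular set of nonempty operation sequences. Let $F$ consist of the concatenations of frames whose operation sequence is in $R$ and in which the first event of each frame has delay at least $1$. Let $B$ consist of the words of $F$ that satisfy all of the following.
\begin{enumerate}
\item[(B1)] Consecutive ticks are exactly $K$ time units apart.
\item[(B2)] In each box exactly one core is late.
\item[(B3)] The layers form a codeword.
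\item[(B4)] Its secret is $1$.
\item[(B5)] If all enable layers have signal $1$, and exactly one mark layer has signal $1$, say in frame $i$, then row $i$ has main value $0$ and is justified.
\end{enumerate}
We put $L(R,X)=F\setminus B$.
\end{definition}

\begin{lemma}\label{lem:dta}
One can compute a DTA for $L(R,X)$ with two clocks and constants at most $41$. If $X=\emptyset$, the language has variability at most $40$.
\end{lemma}

\subsection{Certificates and faulty rows}

The next two lemmas are the core of the argument. The first turns a faulty row into a certificate.

\begin{lemma}\label{lem:cert}
Let $L=L(R,X)$ and $\omega\in L$. If the table of $\omega$ has a faulty row of reach at most $m$, then $\omega$ has an $[mK]$-certificate against $\overline L$.
\end{lemma}

The second shows that, for suitable words, a certificate must expose a faulty row. Call a table \emph{small} if its values lie in $(0,1/8)$. Two tables with the same labels are \emph{$C$-similar} if, whenever $u\le u'$ and $(u'-u)K\in C$, any entry of row $u$ compares with any entry of row $u'$ in the same way in both tables.

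\begin{lemma}\label{lem:obsc}
Let $L=L(R,X)$ and $C\subseteq\N$, and let $\tau$ be a small table with operation sequence in $R$. Suppose that for every row $i$ there is a small table $\tau_i$, $C$-similar to $\tau$, in which row $i$ is justified. Then some word of $L$ is $C$-obscured by $\overline L$.
\end{lemma}

\section{Undecidability of the Definability Problems}\label{sc:undec}

We reserve counter $0$ for forcing large constants. For operation sequences $\pi,\pi'$ on counters $1,\dots,d$, put
\[
\rho(\pi,\pi')=\pi\ \zero_0\ \inc_0\ \pi'\ \dec_0\ \dec_0 .
\]
This sequence is never feasible. However, identifying the faulty decrement may require a measurement across all of $\pi'$.

\begin{lemma}\label{lem:timer}
Suppose that $0\notin X$, that $\pi\pi'$ is feasible, and that $\rho(\pi,\pi')\in R$. Then every TRE defining $L(R,X)$ has $(|\pi'|+1)K$ or $(|\pi'|+2)K$ among its constants.
\end{lemma}

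Suitable choices of $R$ and $X$ now give the classification in Table~\ref{tab:results}.

\begin{table}[t]
\caption{The three problems for deterministic timed automata.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem}&\textbf{All DTA}&\textbf{Bounded variability}\\\hline
Definability&$\Sigma^0_2$-complete&$\Sigma^0_1$-complete\\\hline
Bounded constants&$\Pi^0_1$-complete&decidable\\\hline
All samples solvable&$\Pi^0_1$-complete&$\Pi^0_1$-complete\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Problem~\ref{pr:def} is $\Sigma^0_2$-complete, and Problems~\ref{pr:bounded} and~\ref{pr:samples} are $\Pi^0_1$-complete. Hardness holds for DTA with two clocks and constants at most $41$, and with $M=41$ in Problem~\ref{pr:bounded}.
\end{theorem}

Undecidability alone would leave room for a syntactic class of DTA that contains a representative of every definable deterministic language, and only definable automata. The exact degree excludes this.

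\begin{corollary}\label{cor:syntax}
There is no recursively enumerable class of DTA whose languages are exactly the TRE-definable languages accepted by DTA.
\end{corollary}

Minimum interarrival times bound the variability of task systems. Such a bound lowers the degree of Problem~\ref{pr:def}, but does not make it decidable.

\begin{theorem}\label{thm:sparse}
For DTA given with a bound on their variability, Problem~\ref{pr:def} is $\Sigma^0_1$-complete, Problem~\ref{pr:bounded} is decidable, and Problem~\ref{pr:samples} is $\Pi^0_1$-complete. Hardness holds for two clocks, constants at most $41$ and variability at most $40$. For Problem~\ref{pr:def}, it holds even for such automata on which Problem~\ref{pr:samples} has a positive answer.
\end{theorem}

Finally, there is a non-recursive trade-off in the sense of Meyer and Fischer~\cite{MF71}.

\begin{theorem}\label{thm:size}
There is no computable $f$ such that every TRE-definable two-clock DTA with a description of size $n$ has an equivalent TRE of length at most $f(n)$. This holds even for constants at most $41$ and variability at most $40$.
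\end{theorem}

\section{Concluding Remarks}\label{sc:concl}

For deterministic automata, the question of~\cite{WAZZZ25} has an exact semantic answer but no effective one. A DTA is equivalent to a TRE precisely when its words have laminar certificates with uniformly bounded constants. This always holds with one clock and is $\Sigma^0_2$-complete with two.

Two positive results can be used in synthesis. For every DTA and every $M$, Lemma~\ref{lem:sound} and Theorem~\ref{thm:char} yield the largest sublanguage definable with constants at most $M$. Under bounded variability, one can also decide whether it is the whole language.

The automata constructed here are not task models, so definability may still be decidable for particular classes such as digraph task sets. We also leave open the corresponding problem for expressions with intersection but without renaming, to which Lemma~\ref{lem:sound} does not apply.

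\appendices
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:sound}}
\begin{proof}
Fix a parse of $\omega$ by $\varphi$. Each use of a time restriction applies to a factor of $\omega$, and any two such factors are nested or disjoint. A nonempty factor made of the events $i+1,\dots,j$ has duration $T_j-T_i$. The corresponding chords $(i,j)$ form a laminar set $E$. If $\omega'\equiv_{E,C}\omega$, the same parse is valid for $\omega'$, so $\omega'\notin B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
\begin{proof}
Let $\mathcal I$ consist of the intervals $[0,c]$, $[0,c)$, $[c,\infty)$ and $(c,\infty)$ with $c\in[M]$, and let $D=4(M+1)$. A \emph{bracket word} is a well-nested word over $\Sigma$ and brackets $\langle_I,\rangle_I$ with $I\in\mathcal I$, of nesting depth at most $D$, in which every pair of brackets encloses a letter. A bracket word $\theta$ is itself a TRE. Call it \emph{safe} if $\sem\theta\cap B=\emptyset$.

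\emph{Step 1: $\omega$ has an $[M]$-certificate against $B$ iff $\omega\in\sem\theta$ for some safe $\theta$.} One direction is Lemma~\ref{lem:sound}. For the other, let $E$ be a certificate. The $\equiv_{E,[M]}$-class of $\omega$ is described by $\mu(\omega)$ and those constraints ``the length of $e$ lies in $I$'', with $e\in E$ and $I\in\mathcal I$, that $\omega$ satisfies.

An upper bound on a chord implies the same bound on the chords inside it. A lower bound implies the same bound on the chords containing it. For each upper bound $I$ we therefore keep only the maximal chords constrained by $I$, and for each lower bound only the minimal ones. The class is unchanged, and a chain of nested constraints now uses each $I$ at most once. Since $E$ is laminar, the constraints can be written as a bracket word of depth at most $D$. It defines the class of $\omega$, so it is safe.

\emph{Step 2: the safe words form an effectively regular set.} Build a TA that reads bracket words, treating brackets as events. It uses one clock to require delay $0$ at every bracket. It has one clock for each nesting level, reset at $\langle_I$ and tested against $I$ at $\rangle_I$. On letters of $\Sigma$ it simulates the TA for $B$. Its untimed language is the set of unsafe bracket words, which is thus effectively regular. The set of all bracket words is regular because the depth is bounded, and the claim follows.

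\emph{Step 3: the expression.} Take a finite automaton for the safe words. For states $p,q$ and $h\le D$, we construct a TRE $\psi^h_{pq}$ for the union of $\sem\theta$ over the well-nested $\theta$ of depth at most $h$ that lead from $p$ to $q$. Form a graph on the states, with an edge labelled $\underline\sigma$ for each transition on $\sigma\in\Sigma$. If $h>0$, add an edge from $r$ to $r'$ labelled $\tr{\psi^{h-1}_{p'q'}}_I$ whenever $\langle_I$ leads from $r$ to $p'$ and $\rangle_I$ leads from $q'$ to $r'$. Kleene's construction on this graph gives $\psi^h_{pq}$. Let $\varphi_{B,M}$ be the union of the $\psi^D_{pq}$ with $p$ initial and $q$ final.

For the last assertion, take $B=\overline L$. A word with a certificate is not in $B$, so $\sem{\varphi_{B,M}}\subseteq L$. Equality holds if no word of $L$ is $[M]$-obscured. The converse is Lemma~\ref{lem:sound}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:samples}}
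\begin{proof}
Suppose $\omega\in L$ is $\N$-obscured. For each of the finitely many laminar sets $E$, choose $\omega_E\in\overline L$ with $\omega_E\equiv_{E,\N}\omega$. By Lemma~\ref{lem:sound}, no TRE accepts $\omega$ and rejects all the $\omega_E$.

Conversely, if $M$ exceeds the duration of a word, its $\N$-certificates and its $[M]$-certificates coincide. So if no word of $L$ is $\N$-obscured, any finite sample is consistent with $\varphi_{\overline L,M}$ for large $M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
Group together the words that have the same letters and $\N$-equivalent lengths on all chords. Membership in $L$ and $C$-obscuration are constant on each group. A group is defined by finitely many linear constraints with integer coefficients, so it contains a word with rational delays. For such a word, $[M]$-obscuration by $\overline L$ is decidable by Theorem~\ref{thm:char}. So is $\N$-obscuration, by taking $M$ above its duration. Theorem~\ref{thm:char} and Lemma~\ref{lem:samples} now put Problems~\ref{pr:bounded} and~\ref{pr:samples} in $\Pi^0_1$. Quantifying over $M$ puts Problem~\ref{pr:def} in $\Sigma^0_2$.

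Let $L$ have variability at most $k\ge1$. We decide $L\subseteq\sem{\varphi_{\overline L,M}}$ by the usual argument for bounded variability (cf.~\cite{Wil94}). Put $h=k(M+1)$. In a word of $L$, a chord $(i,j)$ with $j-i>h$ is longer than $M$. Annotate each event $j$ with the $[M]$-equivalence classes of the lengths of the chords $(i,j)$ with $j-i\le h$. A TA can check the annotation with $h$ additional clocks reset in rotation. So the annotated untimed words of $L$ form an effectively regular set.

On these words, whether a factor satisfies a restriction with constants at most $M$ is determined by its number of letters, counted up to $h+1$, and its last annotation. Each restriction in $\varphi_{\overline L,M}$ can thus be replaced by an intersection with a regular language. This reduces Problem~\ref{pr:bounded} to an inclusion of regular languages. Quantifying over $M$ puts Problem~\ref{pr:def} in $\Sigma^0_1$.
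\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
A \emph{passage} $i\to j$ is an assignment to one layer in which $\mathit{in}_i=\mathit{out}_j=1$ and the other four $\mathit{in}$ and $\mathit{out}$ values are $0$. For example, $\alpha_j$ alone gives $j+1\to j-1$, and $\beta_j$ alone gives $j-1\to j+1$. Changing $\gamma$ changes all six values.

The definitions are invariant under rotation of the indices. Up to rotation, there are four possibilities for the unblocked bits of the three boxes. The table lists passages for each of them, specified by the bits that equal $1$.
\begin{center}
\small
\begin{tabular}{|c|l|l|}
\hline
Unblocked&With $\gamma=0$&With $z=0$\\\hline
$\beta_0\beta_1\beta_2$
&$0\to2$: $\beta_1$&$0\to2$: $\beta_1$\\
&$1\to0$: $\beta_2$&$1\to0$: $\beta_2$\\
&$2\to1$: $\beta_0$&$2\to1$: $\beta_0$\\\hline
$\alpha_0\beta_1\beta_2$
&$0\to0$: $\alpha_0\beta_1\beta_2$&$0\to2$: $\beta_1$\\
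&$0\to2$: $\beta_1$&$1\to0$: $\beta_2$\\
&$1\to0$: $\beta_2$&$2\to1$: $\beta_1\beta_2\gamma$\\
&$1\to2$: $\alpha_0$&\\\hline
$\beta_0\alpha_1\alpha_2$
&$0\to0$: $\beta_0\alpha_1\alpha_2$&$0\to0$: $\beta_0\alpha_1\alpha_2$\\
&$0\to1$: $\alpha_2$&$1\to2$: $\alpha_1\alpha_2\gamma$\\
&$2\to0$: $\alpha_1$&$2\to1$: $\beta_0$\\
&$2\to1$: $\beta_0$&\\\hline
$\alpha_0\alpha_1\alpha_2$
&$0\to1$: $\alpha_2$&$0\to1$: $\alpha_0\alpha_1\gamma$\\
&$1\to2$: $\alpha_0$&$1\to2$: $\alpha_1\alpha_2\gamma$\\
&$2\to0$: $\alpha_1$&$2\to0$: $\alpha_0\alpha_2\gamma$\\\hline
\end{tabular}
\end{center}
Use the middle column in layers where $\gamma$ is blocked, and the right column in the others. In every case the listed relation on $\{0,1,2\}$ is a bijection or a product of two two-element sets. Any two subsets of size at least two intersect, so the relation maps every set of size at least two to a set of size at least two.

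The composition of the relations of all layers is therefore nonempty, and we can choose passages $j_0\to j_1$, $j_1\to j_2$, and so on. They form a codeword with secret $1$ and the required zeros.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tables}}
\begin{proof}
(i) Suppose the illegal operation is $\dec_k$. Then rows $1,\dots,n$ contain more $\dec_k$ than $\inc_k$. Suppose all these $\dec_k$ rows were justified. Sending each to the nearest earlier row with the same main value would map them injectively to $\inc_k$ rows, which is impossible. So one of them is faulty, and its scan runs backwards.

Suppose the illegal operation is $\zero_k$. Then rows $1,\dots,n-1$ contain more $\inc_k$ than $\dec_k$, and the scans of these $\inc_k$ rows stop at row $n$ at the latest. If all were justified, sending each to the nearest later row with the same main value would map them injectively to $\dec_k$ rows before row $n$. This is again impossible.

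(ii) For each $\inc_k$ with $k\in X$, add an entry with its value to every row strictly between it and its partner, or to every later row if it has no partner. Sort each row by value. Counter $k$ is positive between an increment and its partner, and forever after an unpaired increment, so no $\zero_k$ occurs there. Hence the scan of a paired row stops at its partner, and the scan of an unpaired increment never stops.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dta}}
\begin{proof}
Clock $x$ is reset at ticks. It is compared with $K$ at the next tick, with $2$ at entries, and with $3r+1$ at the core of capsule $r\ge1$. Clock $y$ is reset at openers and closers. It is compared with $2$ at closers, and with $1$ at the first event of each frame. The resets and tests are determined by the letters read so far.

Consider the string of letters annotated with the outcomes of the tests. Membership in $F$ and (B1)--(B4) are regular properties of this string. The string also shows which entries have value $0$. For a row with main value $0$, this determines its scan, and being justified is a first-order property of the string. So (B5) is effectively regular too. A deterministic finite automaton for the resulting set of strings, equipped with the two clocks, is the required DTA.

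If $X=\emptyset$, a frame has $40$ events. In a word of $F$, an interval $[T,T+1)$ contains events of at most one frame.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
We always include the chord $(j-1,j)$ for the first event $j$ of each frame. These chords cross nothing, and they ensure that all equivalent words lie in $F$. It remains to exclude $B$. All constants used below are at most $mK$.

\emph{Case 1: (B1) fails.} Take the chord between two offending ticks.

\emph{Case 2: (B2) fails.} Take the two chords from the tick to the cores of an offending box in its frame.

From now on $\omega$ satisfies (B1) and (B2). Under (B2), a box has $\beta=1$ iff the chord between its two cores is longer than $3$. We \emph{read} $\beta$ by taking this chord, and we read $\alpha$ by taking the two seals of the box. We read $\gamma$ by taking the seal of capsule $0$ in an enable layer, and by taking nothing in a mark layer. A bit that is read has the same value in $\omega$ and in every equivalent word of $B$. If we read at most one bit of each box, the chords taken have disjoint spans, and these spans contain no entries.

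\emph{Case 3: (B3) fails.} Read the bits of one violated equation. It involves at most one bit of each box.

\emph{Case 4: (B3) and (B4) hold.} Then (B5) fails, because $\omega\notin B$. Read every $\alpha$, and join each tick to all entries of its frame. This set is laminar, since it contains no seal of a capsule $0$. It fixes all signals and the set of entries with value $0$. So (B5) fails in every equivalent word.

\emph{Case 5: (B3) holds and the secret is $0$.} Let $i$ be a faulty row of reach at most $m$. Give each layer a target signal $z^*$. It is $1$ for all enable layers and for the mark layer of frame $i$, and $0$ for the other mark layers. In a layer with $z=z^*$, read $\alpha_0,\alpha_1,\alpha_2$. In a layer with $z\ne z^*$, read $\beta_0,\beta_1,\beta_2,\gamma$.

Let $\omega'\in B$ be equivalent to $\omega$, and use primes for its bits. In a layer of the first kind, $z'=z=z^*$. In a layer of the second kind, $\bar z'=\bar z$. The secrets of $\omega$ and $\omega'$ are $0$ and $1$, so~\eqref{eq:secret} gives
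\[
z'=\bar z'+1=\bar z+1=z+1=z^*.
\]
Thus $\omega'$ has the target signals. By (B5), row $i$ is justified in $\omega'$.

We add chords that make this impossible. Let $v$ be the main value of row $i$ in $\omega$. Let $J$ consist of row $i$ and the rows visited by its scan. Let $e_1<\dots<e_h$ be the entries in $J$ with value $v$, in order of position. Join each entry of $J$ before $e_1$ to $e_1$. Join each entry of $J$ after $e_1$ to the last $e_t$ strictly before it.

These chords form consecutive fans, so they are laminar. They cross none of the chords taken earlier, because their endpoints are entries. Each joins rows at distance at most $m$. For a counter that is not relayed, this holds because $|J|\le m$. For a relayed counter, every row of $J$ except possibly the last one visited contains some $e_t$, so the distance is at most $1$.

Under (B1), two entries in rows $u\le u'$ have equal values iff their chord has length $(u'-u)K$. Both $\omega$ and $\omega'$ satisfy (B1). So if $\omega'$ is also equivalent to $\omega$ on the new chords, then $e_1,\dots,e_h$ have a common value in $\omega'$, and no other entry of $J$ has that value. The main entry of row $i$ is one of the $e_t$. Hence its scan proceeds exactly as in $\omega$, and row $i$ is faulty in $\omega'$. This contradiction shows that the chords form a certificate.
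\end{proof}

\subsection{Proof of Lemma~\ref{lem:obsc}}
\begin{proof}
\emph{Offsets.} Assign integer \emph{slots} to the events of a frame. Capsule $0$ gets $-1,0,1$, all entries get $2$, and capsule $r\ge1$ gets $3r,3r+1,3r+2$. In every word below, an event of frame $u\ge1$ occurs at time
\[
uK+\text{slot}+\text{offset}.
\]
Openers and closers, which we call \emph{outer} positions, have offsets in $(1/4,1/2)$. All other positions have offsets in $[-1/8,1/8]$, and position $0$ has offset $0$. Entries take their offsets from a small table with the labels of $\tau$. Times are then nondecreasing, and each frame starts with a delay greater than $1$. So all these words lie in $F$.

The length of a chord is $D+\delta$, where the integer $D$ is the same in all these words, and the difference of offsets $\delta$ satisfies $|\delta|<1$. Its $C$-equivalence class can therefore change only if $D\in C$ and the sign of $\delta$ (negative, zero or positive) changes.

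\emph{The word $\omega$.} Ticks have offset $0$, and entries take their offsets from $\tau$. In each box the first core has offset $1/8$ and the second has offset $-1/8$. The opener and closer of a capsule have the same offset, and different capsules use different offsets. All bits are $0$, so (B4) fails and $\omega\in L$.

Let $E$ be any laminar set. We construct $\omega'\in B$ with $\omega'\equiv_{E,C}\omega$.

\emph{Step 1: changing the secret.} In each box, block $\alpha$ if both seals are in $E$, and block $\beta$ otherwise. Block $\gamma$ in every mark layer. Block it in an enable layer iff the seal of capsule $0$ of that frame is in $E$. Take a codeword from Lemma~\ref{lem:code} and realize its nonzero bits as follows.
\begin{itemize}
\item If $\alpha=1$ in a box, one of its seals is not in $E$. Slightly increase the offset of that seal's closer.
\item If $\gamma=1$, the seal of capsule $0$ is not in $E$. Slightly increase the offset of its closer.
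\item If $\beta=1$ in a box, both its seals are in $E$. Exchange the offsets of its two cores.
\end{itemize}
The increases are small enough to stay below $1/2$ and to preserve the order between outer offsets of different capsules. The new word satisfies (B1)--(B4). If the premise of (B5) is false, it lies in $B$, and we take it as $\omega'$.

\emph{Step 2: justifying the marked row.} Otherwise all enable layers have signal $1$, and a unique frame $i$ is marked. By the last condition in Lemma~\ref{lem:code}, $\gamma$ is blocked in every enable layer. So \emph{the seal around every tick belongs to $E$}.

Replace the offsets of the entries by the values of $\tau_i$. Give all ticks the offset $v\in(0,1/8)$ that is the main value of row $i$ in $\tau_i$. The ticks are still $K$ apart, and the same cores are late, so (B1)--(B4) still hold. The table of the resulting word $\omega'$ is $\tau_i$ with $v$ subtracted from every value. Row $i$ has main value $0$ and is justified. Hence $\omega'\in B$.

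\emph{Step 3: equivalence.} Consider a chord of $E$.
\begin{itemize}
\item If both endpoints are outer, the sign of $\delta$ is unchanged. Indeed, among such chords it changes only for the seals altered in Step~1, which are not in $E$.
\item If exactly one endpoint is outer, the sign is fixed by the ranges of the offsets.
\item Suppose neither endpoint is outer. Every core that was moved, whether a tick or not, has its seal in $E$. By laminarity, $E$ joins it only to outer positions. So each endpoint is an entry or an unmoved position with offset $0$ or $\pm1/8$. Entries keep offsets in $(0,1/8)$, so the sign can change only if both endpoints are entries, say in rows $u\le u'$. Then $D=(u'-u)K$. If $D\in C$, the sign is preserved by $C$-similarity.
\end{itemize}
Thus $\omega'\equiv_{E,C}\omega$. Since $E$ was arbitrary and $B\subseteq\overline L$, the word $\omega$ is $C$-obscured by $\overline L$.
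\end{proof}

\subsection{Proof of Lemma~\ref{lem:timer}}
\begin{proof}
Let $n=|\pi'|$. Suppose that a TRE for $L(R,X)$ has a set $C$ of constants containing neither $(n+1)K$ nor $(n+2)K$.

Replacing the last operation of $\rho(\pi,\pi')$ by $\zero_0$ gives a feasible sequence. Take a small table for it from Lemma~\ref{lem:tables}(ii). Choose the values so that the two largest are $a<b$, where $a$ belongs to the pair $\inc_0,\dec_0$ and $b$ is the main value of the last row. As $0\notin X$, no $\bullet$-entry has value $a$ or $b$. Change the last operation back to $\dec_0$, and call the table $\tau$. This affects no scan of another row, so every row $i$ but the last is justified. For these rows put $\tau_i=\tau$.

For the last row $i$, obtain $\tau_i$ by changing the value of the $\inc_0$ entry from $a$ to $b$. Its row remains sorted. The scan of the last row now stops at $\inc_0$, so the last row is justified. Only two comparisons have changed, namely those of the $\inc_0$ entry with the two $\dec_0$ entries. They are at row distances $n+1$ and $n+2$, so $\tau_i$ is $C$-similar to $\tau$.

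By Lemma~\ref{lem:obsc}, some word of $L(R,X)$ is $C$-obscured by the complement. This contradicts Lemma~\ref{lem:sound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}. The bounds on clocks and constants follow from Lemma~\ref{lem:dta}.

We use deterministic counter machines~\cite{Min67} with counters $1,\dots,d$, initially zero. An instruction increments a counter, or branches between $\zero_k$ and $\dec_k$, or halts. The first instruction does not halt. Let $P$ be the regular set of operation sequences along paths of the control graph from the first instruction. Let $H\subseteq P$ consist of those that reach a halting instruction. The feasible members of $P$ are exactly the finite prefixes of the run of the machine.

\emph{Problems~\ref{pr:bounded} and~\ref{pr:samples}.} Let $L=L(H,X)$, for any $X$. Suppose the machine halts. Lemma~\ref{lem:tables}(ii) gives a small table $\tau$ for its run without faulty rows. Lemma~\ref{lem:obsc}, with $\tau_i=\tau$, gives a word of $L$ that is $\N$-obscured by $\overline L$. By Lemmas~\ref{lem:sound} and~\ref{lem:samples}, both problems have a negative answer.

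Suppose the machine does not halt. Then no member of $H$ is feasible. By Lemmas~\ref{lem:tables}(i) and~\ref{lem:cert}, every word of $L$ has a certificate, so Problem~\ref{pr:samples} has a positive answer. If $X=\{1,\dots,d\}$, all faulty rows have reach $1$. Then $L$ is definable with constants at most $K=41$ by Theorem~\ref{thm:char}. So both problems are $\Pi^0_1$-hard.

\emph{Problem~\ref{pr:def}.} Finiteness of a recursively enumerable set $W$ is $\Sigma^0_2$-complete~\cite{Soa87}. From an index of $W$, build a machine that enumerates $W$ without repetition. On finding the $n$-th element, it loads $n$ into counter $1$ and empties it by $n$ consecutive decrements. Counter $1$ has no other use. Then $W$ is finite iff the blocks of consecutive $\dec_1$ in the run have bounded length. Put $X=\{1,\dots,d\}$ and
\[
R=\{\rho(\pi,\pi'):\ \pi\pi'\in P,\ \pi'\in\dec_1^*\}.
\]
This set is effectively regular.

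If the blocks are unbounded, Lemma~\ref{lem:timer} requires arbitrarily large constants. So $L(R,X)$ is not definable.

Suppose the blocks have length at most $b$, and consider any table with operation sequence $\rho(\pi,\pi')\in R$. If $\pi\pi'$ is not feasible, the first illegal operation concerns a relayed counter. Lemma~\ref{lem:tables}(i) then gives a faulty row of reach $1$. If $\pi\pi'$ is feasible, then $|\pi'|\le b$, and the same lemma gives a faulty row on counter $0$. Its scan cannot pass $\zero_0$, so its reach is at most $b+4$. By Lemma~\ref{lem:cert} and Theorem~\ref{thm:char}, $L(R,X)$ is definable with constants at most $(b+4)K$.

Thus $L(R,X)$ is definable iff $W$ is finite.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:syntax}}
\begin{proof}
Given such a class, we could enumerate it and test each member for equivalence with an input DTA. This would put Problem~\ref{pr:def} in $\Sigma^0_1$, contrary to Theorem~\ref{thm:main}.
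\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
The upper bounds and the decidability claim are in Lemma~\ref{lem:upper}. We take $X=\emptyset$, so Lemma~\ref{lem:dta} gives the stated restrictions. The reduction to Problem~\ref{pr:samples} in the proof of Theorem~\ref{thm:main} works for this $X$.

For Problem~\ref{pr:def}, take any machine, with $P$ as before, and put
\[
R=\{\rho(\varepsilon,\pi'):\pi'\in P\},\qquad L=L(R,\emptyset).
\]
No member of $R$ is feasible. By Lemmas~\ref{lem:tables}(i), \ref{lem:cert} and~\ref{lem:samples}, Problem~\ref{pr:samples} has a positive answer for $L$, whatever the machine does.

If the machine does not halt, $P$ has feasible members of every length. By Lemma~\ref{lem:timer}, $L$ is not definable.

Suppose it halts after $t$ operations. Then the first illegal operation of any member of $R$ is among its first $t+4$. By Lemma~\ref{lem:tables}(i), the table of every word of $L$ has a faulty row of reach at most $t+4$. By Lemma~\ref{lem:cert} and Theorem~\ref{thm:char}, $L$ is definable.

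Thus $L$ is definable iff the machine halts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}
\begin{proof}
Take the language $L$ from the preceding proof, and let $n$ be the size of its DTA, which is computable from the machine. Suppose the machine halts after $t$ operations. Then $L$ is definable. By Lemma~\ref{lem:timer}, every TRE for $L$ contains $(j+1)K$ or $(j+2)K$ for each $j=0,\dots,t$. It therefore has at least $(t+1)/2$ constants, and length at least $(t+1)/4$. A computable bound $f$ would give $t<4f(n)$ for every halting machine, and so would decide the halting problem.
\end{proof}

\end{document}
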